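\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Lower Bounds for Alternating Projections\\ with Dependent Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the randomized iterative methods of Xiang and Zhang can gain from a different joint distribution of their sketches. The system is symmetric positive definite of order $n$, and each step is an exact correction on a subspace of dimension at most $l\le n-3$. The sketches are independent of the system, but may depend on each other arbitrarily. For $\kappa\ge2$, every such method needs at least $\frac{n-l-2}{11l}\kappa\log(1/\varepsilon)$ steps to reach relative mean-square error $\varepsilon$ on some matrix of condition number at most $\kappa$. A similar bound holds for each prescribed spectrum, if the smallest eigenvalue may vary by a factor of two. When one sampling rule must serve all large $\kappa$, the best constant $c$ in a mean-square estimate $C\exp(-ck/\kappa)$ lies between $4/(\lceil n/l\rceil-1)$ and $4l/(n-l-2)$. It is therefore asymptotic to $4l/n$ as $n/l\to\infty$. Repeated sweeps through random orthonormal bases approach the first value, while i.i.d.\ sketches give at most $2l/(n-l-2)$.
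\end{abstract}

\section{Introduction}

Many iterative solvers for a linear system $Ax=b$ correct the approximate solution on one small subspace at a time. Xiang and Zhang \cite{XZ}, building on Gower and Richt\'arik \cite{GR}, wrote sixteen such solvers in a common form. For a symmetric positive definite (\textsc{spd}) matrix $A\in\R^{n\times n}$, their scheme S4 is
\begin{equation}\label{scheme}
x^k=x^{k-1}+\Omega_k(\Omega_k^TA\Omega_k)^\dag\Omega_k^T(b-Ax^{k-1}),
\end{equation}
where $\Omega_k\in\R^{n\times l}$ is the sketch. The error $e^k=x^k-A^{-1}b$ satisfies
\[
e^k=T_k\cdots T_1e^0,\qquad T_j=I-P_j,\qquad P_j=\Omega_j(\Omega_j^TA\Omega_j)^\dag\Omega_j^TA .
\]
Write $\|x\|_A^2=x^TAx$ and $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. For independent Gaussian sketches, the matrix integrals in \cite{XZ} give
\begin{equation}\label{old}
\E\|e^k\|_A^2\le\Big(1-\frac1{n\kappa(A)}\Big)^k\|e^0\|_A^2 .
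\end{equation}
That paper ends by asking for a study of the sampling distribution.

Here we allow every distribution that does not use the data. A \emph{schedule} is a random sequence $\Omega_1,\Omega_2,\dots$ with an arbitrary joint law, fixed before the system is chosen. This covers independent sampling, sampling without replacement, and any deterministic sequence of subspaces. Let $c^*(n,l)$ be the supremum of the numbers $c$ for which some schedule satisfies
\begin{equation}\label{cstar}
\E\|e^k\|_A^2\le C(A,e^0)\exp\big(-ck/\kappa(A)\big),\qquad k\ge1,
\end{equation}
for all $e^0$ and all \textsc{spd} matrices $A$ with $\kappa(A)$ sufficiently large. The estimate \eqref{old} says that $c^*\ge1/n$. Our main result is
\begin{equation}\label{main}
\frac4{\lceil n/l\rceil-1}\le c^*(n,l)\le\frac{4l}{n-l-2},\qquad 1\le l\le n-3 .
\end{equation}
If $l$ divides $n$, the left side is $4l/(n-l)$. For large $n/l$, the exponent in \eqref{old} can thus be multiplied by $(4+o(1))l$, and no schedule that serves all large condition numbers does better. Dependence between the sketches is needed for this, since i.i.d.\ schedules give at most half of the right side of \eqref{main}.

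A schedule may also be designed for a known bound $\kappa$ and a known number of steps. We prove a lower bound for this case too, with $\pi^2\coth\sqrt{\kappa^2-1}$ in place of $4$. In particular, no such design replaces $\kappa$ by $\sqrt\kappa$. Both lower bounds extend to an arbitrary spectrum in which only the smallest eigenvalue is uncertain.

Section 2 relates \eqref{scheme} to the row and column methods and defines the new schedule. Section 3 reviews earlier estimates and proves the results above. Section 4 gives an example in which exact projections reproduce the heavy-ball recurrence.

\section{Iterative schemes}

\subsection{Row and column methods}

Only in this subsection, let $A\in\R^{m\times n}$ have full column rank. Let $G$ be a fixed \textsc{spd} matrix of the appropriate order, and let $U\in\R^{m\times n}$ be a fixed matrix with orthonormal columns.

The column scheme C6 of \cite{XZ} is \eqref{scheme} applied to $A^TGA$. Every \textsc{spd} matrix $B$ has this form, with $A=G^{-1/2}UB^{1/2}$. All our results therefore apply to C6, with the error measured in the $A^TGA$-norm.

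The row scheme K6 has $T=I-GA^T\Omega(\Omega^TAGA^T\Omega)^\dag\Omega^TA$. For $A=UB^{1/2}G^{-1/2}$ we get $G^{1/2}A^TAG^{1/2}=B$ and
\[
G^{-1/2}TG^{1/2}=I-B^{1/2}\widetilde\Omega(\widetilde\Omega^TB\widetilde\Omega)^\dag\widetilde\Omega^TB^{1/2},\qquad\widetilde\Omega=U^T\Omega .
\]
So the error in the $G^{-1}$-norm evolves as in \eqref{scheme} for $B$, with the schedule $U^T\Omega_j$. Our lower bounds therefore hold for K6 for every $m\ge n$.

The other thirteen schemes in \cite{XZ} are special cases of S4, C6 and K6. The lower bounds cover them whenever their sampling does not depend on the system.

\subsection{A scheme with repeated sweeps}\label{sweeps}

Let $l<n$ and $p=\lceil n/l\rceil$, and fix an integer $s\ge5$. The schedule consists of independent epochs of $(s+2)p$ steps. Each epoch has two independent phases.
\begin{enumerate}
\item[(1)] Take $p$ steps with independent standard Gaussian sketches.
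\item[(2)] Draw a Haar orthogonal matrix of order $pl$, keep its first $n$ rows, and split the columns into $p$ blocks of width $l$. Use these blocks as sketches for $s+1$ sweeps, always in the same order.
\end{enumerate}
When $l$ divides $n$, the second phase is block Gauss--Seidel in a random orthonormal basis.

\section{Convergence analysis}

We first recall what is known. We then show that the error is controlled by a polynomial in one eigenvalue, and bound this polynomial from below. Finally we analyze the schedule of Section~\ref{sweeps}.

\subsection{Earlier convergence results}

Put $\widehat T_j=A^{1/2}T_jA^{-1/2}$ and $\widehat P_j=I-\widehat T_j$. These are orthogonal projectors. For a Gaussian sketch, define the gap
\[
\mu(A)=\lambda_{\min}(\E\widehat P).
\]
Independent Gaussian steps satisfy $\E\|e^k\|_A^2\le(1-\mu(A))^k\|e^0\|_A^2$ \cite{GR}. The gap was estimated by Rebrova and Needell \cite{RN}, and sharply by Derezi\'nski and Rebrova \cite{DR}. The elementary inequality $\Omega^TA\Omega\preceq\lambda_{\max}(A)\Omega^T\Omega$ already gives $\mu(A)\ge l/(n\kappa(A))$. So the factor $l$ missing from \eqref{old} is not new. Epperly and Webber \cite{EW} proved that rotation-invariant sketches are minimax optimal for the randomized \textsc{svd}, which uses a single sketch.

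Dependent sampling has mainly been studied one rule at a time. Sun and Ye \cite{SY} gave lower bounds for the cyclic order. Oswald and Zhou \cite{OZ} analyzed random permutations, and Li and Sun \cite{LS} determined their worst-case complexity up to constants. On the matrices $(1+a)I-a\mathbf1\mathbf1^T$, G\"urb\"uzbalaban et al.\ \cite{GOVW} showed that a cyclic order beats random permutations, which beat independent sampling. Up to scaling and rotation, these are also our hard instances for \eqref{main}. Our upper bound holds for all matrices.

Lower bounds for whole classes of methods usually have order $\sqrt\kappa\log(1/\varepsilon)$, as in the matrix--vector model \cite{DEM}. Arjevani and Shamir \cite{AS} treat the error of an oblivious first-order method as a polynomial in an unknown eigenvalue, an idea that we also use. They obtain order $\sqrt\kappa$ when the extreme eigenvalues are known, and order $\kappa$ when the smallest is not. Their bounds do not cover exact minimization, whose coefficients depend on the matrix.

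The closest result for arbitrary products of projectors that we know of is Gao's quantum union bound \cite{Gao}. For a unit vector $v$ it states that
\[
1-\|\widehat T_k\cdots\widehat T_1v\|^2\le4\sum_j\|\widehat P_jv\|^2 .
\]
It suggests the constant $4$, but says nothing once the right side exceeds $1$. Inequality \eqref{path} below is a multiplicative counterpart that remains useful for every $k$.

\subsection{Dependence on one eigenvalue}

In this subsection and the next, $1\le l\le n-3$. Fix $0<\lambda_2\le\dots\le\lambda_n$, let $u$ be the first unit vector, and put
\[
A_t=\operatorname{diag}(t,\lambda_2,\dots,\lambda_n)=A_0+tuu^T .
\]
For a subspace $V$ with $u\notin V$, define
\[
r(V)=\max\{(u^Tv)^2:\ v\in V,\ v^TA_0v\le1\}.
\]
This number is finite, and it does not decrease when $V$ is enlarged.

Consider \eqref{scheme} for $A_t$, $t>0$, with fixed sketches whose ranges $V_j$ do not contain $u$. Write $r_j=r(V_j)$, $w=\sqrt t$ and $W_j=A_0^{1/2}(V_j\cap u^\perp)$. If $r_j=0$, set $h_j=0$. Otherwise take $v\in V_j$ that is $A_0$-orthogonal to $V_j\cap u^\perp$, with $v^TA_0v=1$ and $u^Tv>0$. Then $u^Tv=\sqrt{r_j}$, and $h_j=A_0^{1/2}v$ is a unit vector orthogonal to $u$ and $W_j$.

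Since $A_t^{1/2}=A_0^{1/2}+wuu^T$, in both cases the kernel of $\widehat T_j$ is
\[
A_t^{1/2}V_j=W_j\oplus\operatorname{span}\{h_j+w\sqrt{r_j}\,u\}.
\]
Let $E_j$ be the orthogonal projector with kernel $W_j+\operatorname{span}\{u,h_j\}$. It does not depend on $w$, and
\begin{equation}\label{M}
(1+r_jw^2)\widehat T_j=M_j(w):=(u-w\sqrt{r_j}h_j)(u-w\sqrt{r_j}h_j)^T+(1+r_jw^2)E_j .
\end{equation}

Now let $w$ be complex. The two terms of $M_j(w)$ act on orthogonal subspaces of $\mathbb C^n$, so
\[
\|M_j(w)\|_2\le1+r_j|w|^2 .
\]
With $J=2uu^T-I$ we have $M_j(-w)=JM_j(w)J$ and $Ju=u$. Hence $u^TM_k(w)\cdots M_1(w)u$ is an even polynomial in $w$, which we write as $f(w^2)$. Also $M_j(0)u=u$, so $f(0)=1$. For $e^0=u$ and $t>0$,
\[
\frac{\|e^k\|_{A_t}}{\|e^0\|_{A_t}}=\|\widehat T_k\cdots\widehat T_1u\|\ge|u^T\widehat T_k\cdots\widehat T_1u|=\frac{|f(t)|}{\prod_j(1+r_jt)} .
\]
Using $1+x\le\exp(x)$, we obtain the following lemma.

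\begin{lemma}\label{poly}
Suppose that $u\notin V_j$ for $j\le k$, and put $R=r_1+\dots+r_k$. There is a real polynomial $f$ with $f(0)=1$ and $|f(z)|\le\exp(R|z|)$ on $\mathbb C$ such that, for $e^0=u$ and all $t>0$,
\[
0\le d(t):=\log\frac{\|e^0\|_{A_t}^2}{\|e^k\|_{A_t}^2}\le2Rt-2\log|f(t)| .
\]
\end{lemma}

Next let $V$ be a uniformly random subspace of dimension $l$, and put $\bar r=\E\,r(V)$. We compare $\bar r$ with the Gaussian gap. Almost surely,
\[
V=V'\oplus\operatorname{span}\{\sqrt\beta\,u+\sqrt{1-\beta}\,h\},\qquad V'=V\cap u^\perp,
\]
where $h$ is a unit vector orthogonal to $u$ and $V'$. Here $\beta$ is the squared length of the projection of $u$ onto $V$, so it has the Beta$(l/2,(n-l)/2)$ law. The orthogonal group of $u^\perp$ preserves the law of $V$, fixes $\beta$, and acts transitively on the pairs $(V',h)$. Hence $(V',h)$ is independent of $\beta$. By the definition of $r$,
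\[
r(V)=\frac{\beta}{1-\beta}\,\eta,\qquad\frac1\eta=\min_{v\in V'}(h+v)^TA_0(h+v).
\]
Therefore $\bar r=\frac l{n-l-2}\E\eta$. If $A_0=I-uu^T$, then $\eta=1$.

Suppose that $t\le\lambda_2$, so that $t\eta\le1$. By \eqref{M},
\begin{equation}\label{onestep}
u^T\widehat Pu=\frac{t\,r(V)}{1+t\,r(V)}=\frac{\beta t\eta}{1-\beta+\beta t\eta}\ge\beta t\eta .
\end{equation}
The expectation of the left side is $\mu(A_t)$. To see this, set $\lambda_1=t$ and let $g_i^T$ be the rows of the Gaussian sketch. Sign changes of the rows show that $\E\widehat P$ is diagonal. Moreover,
\[
\widehat P_{ii}=g_i^T\Big(\sum_j\frac{\lambda_j}{\lambda_i}g_jg_j^T\Big)^{-1}g_i .
\]
After exchanging $g_1$ and $g_i$, the matrix inverted here is no larger than the one inverted in $\widehat P_{11}$. Thus $\E\widehat P_{11}\le\E\widehat P_{ii}$. Taking expectations in \eqref{onestep}, with $\E\beta=l/n$, proves the next lemma.

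\begin{lemma}\label{gap}
Let $\vartheta=n/(n-l-2)$. If $0<t\le\lambda_2$, then $t\bar r\le\vartheta\mu(A_t)$. If $A_0=I-uu^T$, then $\bar r=l/(n-l-2)$.
\end{lemma}

\subsection{Lower bounds using the Poisson integral}

The polynomial in Lemma~\ref{poly} may vanish at any given point. We show that it cannot be small on average. The argument is in the spirit of the classical $\cos\pi\rho$ theorem on the minimum modulus of an entire function \cite{Boas}.

We use the following standard fact \cite[Chapter II]{Garnett}. If $H\not\equiv0$ is bounded and analytic in $\operatorname{Re}z>0$, then $\log|H(iy)|$ is integrable against $dy/(1+y^2)$, and
\begin{equation}\label{poisson}
\log|H(x)|\le\frac1\pi\int_{-\infty}^\infty\frac{x\log|H(iy)|}{x^2+y^2}\,dy,\qquad x>0 .
\end{equation}
Equality holds for the outer function $\psi(z)=(1+z^2)/(1+z)^2$, which satisfies $|\psi|\le1$.

Let $\varphi$ be one of the following functions on $\operatorname{Re}z>0$, with principal branches:
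\begin{align*}
\varphi_0(z)&=\Big(\frac z{2i}\big[\log(z+i)-\log(z-i)\big]\Big)^2,\\
\varphi_\alpha(z)&=z^{2\alpha}(z+i)^{-\alpha}(z-i)^{-\alpha},\qquad\tfrac12<\alpha<1 .
\end{align*}
Each extends continuously to the imaginary axis except at $\pm i$, and satisfies $\varphi(\bar z)=\overline{\varphi(z)}$. Each is $O(|z|^a)$ at the origin for some $a>1$, and $\psi\varphi$ is bounded. Define
\[
\chi(\xi)=\varphi(i/\xi)\quad(0<\xi<1),\qquad I_1=\int_0^1\chi(\xi)\,d\xi,\qquad I_2=\int_0^1\frac{|\varphi(iy)|}{y^2}\,dy .
\]

For $\varphi_0$ we have $\chi(\xi)=(\artanh\xi/\xi)^2$, and $\varphi_0(iy)=y^2(\artanh y+i\pi/2)^2$ for $0<y<1$. Substituting $\tanh x$ for the variable gives
\begin{equation}\label{I0}
I_1=\int_0^\infty\frac{x^2\,dx}{\sinh^2x}=\frac{\pi^2}6,\qquad
I_2=\int_0^\infty\frac{x^2\,dx}{\cosh^2x}+\frac{\pi^2}4=\frac{\pi^2}3 .
\end{equation}
For $\varphi_\alpha$ we have $\chi(\xi)=(1-\xi^2)^{-\alpha}$. Both integrals are Beta integrals, and the reflection formula gives
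\begin{equation}\label{Ia}
\frac{I_2}{I_1}=\frac{\mathrm B(\alpha-\frac12,1-\alpha)}{\mathrm B(\frac12,1-\alpha)}=\frac1{|\cos\pi\alpha|}.
\end{equation}
In both cases $\chi$ is real and at least $1$.

Fix $\tau>0$ and put $F(z)=f(\tau\varphi(z))$. The function $\psi^{\deg f}F$ is bounded. Since $\psi$ gives equality in \eqref{poisson}, that inequality also holds for $F$. Divide it by $x$ and let $x\downarrow0$. The left side tends to zero, because $F(z)=1+O(|z|^a)$ with $a>1$. The same estimate and the integrability stated above show that $y^{-2}\log|F(iy)|$ is integrable. Dominated convergence and conjugate symmetry now give
\[
0\le\int_0^\infty\frac{\log|F(iy)|}{y^2}\,dy\le\tau RI_2+\int_0^1\log|f(\tau\chi(\xi))|\,d\xi .
\]
In the last step we used the growth bound on $f$ for $y<1$, and substituted $\xi=1/y$ for $y>1$. Lemma~\ref{poly} yields
\begin{equation}\label{path}
\int_0^1d(\tau\chi(\xi))\,d\xi\le2(I_1+I_2)\,\tau R .
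\end{equation}
This holds for every sequence of subspaces that avoid $u$.

Now fix a schedule. For an orthogonal matrix $Q$, apply the schedule to $B=QA_tQ^T$ with $e^0=Qu$, and define
\[
D_k(t,Q)=\E\log\frac{\|e^0\|_B^2}{\|e^k\|_B^2}\in[0,\infty].
\]
Jensen's inequality gives
\begin{equation}\label{jensen}
\E\|e^k\|_B^2\ge\exp(-D_k(t,Q))\,\|e^0\|_B^2 .
\end{equation}
This run is equivalent to the run for $A_t$ with the subspaces $Q^TV_j$. Condition on the schedule and let $Q$ be Haar distributed. Each $Q^TV_j$ is then contained in a uniformly random subspace of dimension $l$. It avoids $u$ almost surely, and $\E R\le k\bar r$. No independence between the steps is needed here. By \eqref{path} and Tonelli's theorem,
\begin{equation}\label{avg}
\int_0^1\!\!\int D_k(\tau\chi(\xi),Q)\,dQ\,d\xi\le2(I_1+I_2)\,\tau\bar rk .
\end{equation}
The integrand is nonnegative, so we may restrict the range of $\xi$.

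First take $\varphi_0$, for which $2(I_1+I_2)=\pi^2$ by \eqref{I0}. For $\xi=\tanh x$,
\[
\chi(\xi)=x^2+\frac{x^2}{\sinh^2x}\le x^2+1 .
\]
Thus $\chi\le L$ on $0<\xi<\tanh\sqrt{L-1}$. Some pair $(\xi,Q)$ in this range does not exceed the average, which proves part (a) below.

Next let $c>4$. By \eqref{Ia}, we can choose $\alpha$ so close to $1$ that $2(I_1+I_2)<cI_1$. Choose $\xi_0<1$ with $2(I_1+I_2)<c\int_0^{\xi_0}\chi\,d\xi$, and put $L=\chi(\xi_0)$. Fatou's lemma and \eqref{avg} give
\[
\int_0^{\xi_0}\!\!\int\liminf_{k\to\infty}\frac{D_k(\tau\chi(\xi),Q)}k\,dQ\,d\xi<\int_0^{\xi_0}c\,\tau\chi(\xi)\,\bar r\,d\xi .
\]
Since $\chi$ is increasing, this proves part (b).

\begin{theorem}\label{lower}
Let $1\le l\le n-3$. Fix $\lambda_2,\dots,\lambda_n>0$, a number $\tau>0$, and any schedule.
\begin{enumerate}
\item[(a)] For every $L>1$ and $k\ge1$, there are $t\in[\tau,L\tau]$ and an orthogonal $Q$ with
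\[
D_k(t,Q)\le\pi^2\coth(\sqrt{L-1})\,\tau\bar rk .
\]
\item[(b)] For every $c>4$ there is $L>1$, depending only on $c$, such that some $t\in[\tau,L\tau]$ and some orthogonal $Q$ satisfy
\[
\liminf_{k\to\infty}D_k(t,Q)/k<c\,t\bar r .
\]
\end{enumerate}
\end{theorem}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of a given matrix. Apply part (a) with $\tau=\lambda_1$ and $L=2$, noting that $\pi^2\coth1<13$. Apply part (b) with $\tau=\lambda_1/L$. Lemma~\ref{gap} and \eqref{jensen} give the following comparison with Gaussian sketches.

\begin{corollary}\label{spectrum}
Let $1\le l\le n-3$ and $\vartheta=n/(n-l-2)$. Let $A$ be \textsc{spd} with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and fix any schedule.
\begin{enumerate}
\item[(a)] For every $k$ there are $e^0\ne0$ and an \textsc{spd} matrix $B$ with eigenvalues $t,\lambda_2,\dots,\lambda_n$, where $\lambda_1\le t\le2\lambda_1$, such that
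\[
\E\|e^k\|_B^2\ge\exp(-13\vartheta\mu(A)k)\,\|e^0\|_B^2 .
\]
\item[(b)] For every $c>4$ there are such $e^0$ and $B$, with $\lambda_1/L(c)\le t\le\lambda_1$, for which
\[
\E\|e^k\|_B^2\ge\exp(-c\vartheta\mu(B)k)\,\|e^0\|_B^2\quad\text{for infinitely many }k .
\]
\end{enumerate}
\end{corollary}

Now take $A_0=I-uu^T$, so that $\kappa(A_t)=\max\{t,1/t\}$. Use $\tau=1/\kappa$ and $L=\kappa^2$ in Theorem~\ref{lower}(a). In Theorem~\ref{lower}(b), use $\tau=1/(L\kappa_0)$ with $\kappa_0\ge1$ arbitrary, so that $\kappa(B)=1/t\ge\kappa_0$.

\begin{corollary}\label{cond}
Let $1\le l\le n-3$. For every schedule, every $\kappa>1$ and every $k$, there are $e^0\ne0$ and an \textsc{spd} matrix $B$ with $\kappa(B)\le\kappa$ such that
\[
\E\|e^k\|_B^2\ge\exp\Big(-\pi^2\coth(\sqrt{\kappa^2-1})\,\frac{lk}{(n-l-2)\kappa}\Big)\|e^0\|_B^2 .
\]
Moreover, $c^*(n,l)\le4l/(n-l-2)$.
\end{corollary}

For $\kappa\ge2$ we have $\pi^2\coth\sqrt{\kappa^2-1}<11$, which gives the iteration count in the abstract.

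\medskip\noindent{\bf Remarks}. (1) If $A_t\preceq A_{t'}\preceq2A_t$, then
\[
\E[\Omega(\Omega^TA_{t'}\Omega)^{-1}\Omega^T]\succeq\tfrac12\mu(A_t)A_t^{-1}\succeq\tfrac12\mu(A_t)A_{t'}^{-1}.
\]
Hence every matrix $B$ allowed in Corollary~\ref{spectrum}(a) has $\mu(B)\ge\mu(A)/2$. On this class, independent Gaussian sketches have the optimal worst-case exponent up to the factor $26\vartheta$. This factor is at most $104$ for $l\le n/2$ and $n\ge8$. Some freedom in the spectrum is necessary, because coordinate blocks solve $A=I$ in $\lceil n/l\rceil$ steps.

(2) Suppose that the sketches are i.i.d., and take $A_0=I-uu^T$ and $t<1/\bar r$. Averaging \eqref{M} over $Q$ shows that $\lambda_{\min}(\E\widehat P)\le t\bar r$ for some matrix $B=QA_tQ^T$. Let $B^{1/2}e^0$ be a corresponding eigenvector. As in \cite{GR},
\[
\E\|e^k\|_B^2\ge\|\E e^k\|_B^2\ge(1-t\bar r)^{2k}\|e^0\|_B^2 .
\]
Letting $t\to0$ shows that an i.i.d.\ schedule can satisfy \eqref{cstar} only with $c\le2l/(n-l-2)$.

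\subsection{Upper bound using matrix integrals}

We turn to the schedule of Section~\ref{sweeps}. Assume that $\kappa(A)\le\kappa$ and $\kappa\ge12s^2$. Scale $A$ so that $\|A\|_2=1$, and append zero rows and columns until its order is $pl$. The iteration with untruncated sketches agrees with the original one in the original coordinates.

We may thus assume that $n=pl$ and that $A$ is positive semidefinite, with nonzero eigenvalues in $[1/\kappa,1]$. Every sketch now has a uniformly distributed range. Each $P_j$ is still a projector, and it is self-adjoint for $\langle x,y\rangle_A=x^TAy$. Also $AP_j\Omega_j=A\Omega_j$.

The law of each phase is rotation invariant. Sign changes in an eigenbasis of $A$ show that $\E[AP_j]$ is diagonal in that basis. So is $\E[S^TAS]$, where $S$ is the error propagation matrix of either phase or of the whole epoch. It therefore suffices to start an epoch from a unit eigenvector $u$, with eigenvalue $\lambda\in[1/\kappa,1]$.

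Let $\lambda\Delta$ be the expected decrease of $\|\cdot\|_A^2$ over this epoch. Let $\lambda\delta$ be the expected decrease over the second phase alone, started from $u$. Put
\[
\nu=\E\|P_1u\|_A^2/\lambda,\qquad q=(1-\nu)^{2p}.
\]
In the first phase, independence gives $\E[u^Te^j]=(1-\nu)^j$. The expected decrease in step $j+1$ is therefore at least
\[
\lambda\nu\,\E(u^Te^j)^2\ge\lambda\nu(1-\nu)^{2j}.
\]
The sum over $0\le j<p$ is at least $\lambda(1-q)/2$. Likewise, the second phase gives at least $\lambda\delta\,\E(u^Te^p)^2\ge\lambda\delta q$. Hence
\begin{equation}\label{Delta}
\Delta\ge\tfrac12(1-q)+q\delta .
\end{equation}

We estimate $\delta$ by the duality argument behind the Xu--Zikatanov identity \cite{XuZ}. Number the steps of the second phase by $i=1,\dots,K$, where $K=(s+1)p$, and start from $e^0=u$. Let $\Pi_i$ be the Euclidean orthogonal projector onto the range $V_i$ of the $i$th sketch, extended with period $p$. Define
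\[
g_j=\min\Big\{1,\max\Big\{0,\frac{K-j}{sp}\Big\}\Big\},\qquad y_i=\sum_{j=i}^{i+p-1}g_j\Pi_ju .
\]
Then $y_1=u$, $y_{K+1}=0$ and $y_i-y_{i+1}\in V_i$. Since $e^i$ is $A$-orthogonal to $V_i$,
\[
\langle e^{i-1},y_i\rangle_A-\langle e^i,y_{i+1}\rangle_A=\langle P_ie^{i-1},P_iy_i\rangle_A .
\]
The left sides sum to $\lambda$, while $\sum_i\E\|P_ie^{i-1}\|_A^2=\lambda\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
\lambda\le\delta\sum_{i=1}^K\E\|P_iy_i\|_A^2 .
\end{equation}

Fix $i$. Let $\bar g$ and $\sigma^2$ be the mean and variance of the $p-1$ numbers $g_{i+1},\dots,g_{i+p-1}$. Then
\[
y_i=\bar gu+\theta\Pi_iu+Cu,\qquad\theta=g_i-\bar g,\qquad C=\sum_{j=i+1}^{i+p-1}(g_j-\bar g)\Pi_j .
\]
The sequence $g_j$ is nonincreasing, with steps of size at most $1/(sp)$. Consequently
\[
0\le\bar g\le1,\qquad0\le\theta\le\frac1{2s},\qquad\sigma^2\le\frac{(p-1)^2-1}{12s^2p^2}=\frac{p-2}{12s^2p}.
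\]

Put $N=n-l$ and $a=\tr A/n\in(0,1]$. Write $\Pi_iu=\beta u+\sqrt{\beta(1-\beta)}\,h$. Here $\beta$ has the Beta$(l/2,N/2)$ law, and $h$ is an independent uniform unit vector in $u^\perp$. Thus
\begin{equation}\label{int1}
\E\|\Pi_iu\|_A^2=\lambda\frac{l(l+2)}{n(n+2)}+\frac{na-\lambda}{n-1}\cdot\frac{lN}{n(n+2)}\le\frac{3\lambda+(p-1)a}{p^2}.
\end{equation}

If $p=2$, then $C=0$. Otherwise, condition on $V_i$. The matrix $C$ acts on $V_i^\perp$, with $\tr C=0$ and $\tr C^2=N\sigma^2$. Its law is invariant under orthogonal conjugation on that space, so its conditional mean is zero. Its second moments form an invariant tensor of order four. Symmetry and the two traces determine this tensor, and give for $v\in V_i^\perp$
\[
\E[Cvv^TC\mid V_i]=\frac{N\sigma^2}{(N-1)(N+2)}\Big(\|v\|^2(I-\Pi_i)+\Big(1-\frac2N\Big)vv^T\Big).
\]
For $v=(I-\Pi_i)u$, this matrix is at most $(2\sigma^2/N)(I-\Pi_i)$.

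The matrix $AP_i$ satisfies $0\preceq AP_i\preceq I$ and has rank at most $l$. Also $\E\tr(AP_i\Pi_i)=\E\tr(A\Pi_i)=la$. Using $p(p-2)\le(p-1)^2$, we obtain
\begin{equation}\label{int2}
\E\|P_iCu\|_A^2\le\frac{2\sigma^2}N\,l(1-a)\le\frac{(p-1)(1-a)}{6s^2p^2}.
\end{equation}
The cross term between $\theta\Pi_iu$ and $Cu$ has mean zero. So \eqref{int1} and \eqref{int2} give
\[
\E\|P_i(\theta\Pi_iu+Cu)\|_A^2\le\frac{3\lambda+p-1}{4s^2p^2}\le\frac\lambda{K\gamma},\qquad
\gamma:=\frac{4s^2p}{(s+1)((p-1)\kappa+3)} .
\]
Also $\E\|P_i\bar gu\|_A^2\le\lambda\nu$. Minkowski's inequality in \eqref{dual} now yields
\[
\delta\ge\big(\sqrt{K\nu}+\gamma^{-1/2}\big)^{-2}\ge\gamma-2\gamma^{3/2}\sqrt{K\nu}.
\]

It remains to remove $\nu$. From $p\ge2$ and $\kappa\ge12s^2$ we get $\gamma\le2/(3(s+1))<1/4$. Moreover, $1-q\ge2p\nu q$. Substituting in \eqref{Delta} and completing the square,
\[
\Delta-\gamma\ge q\Big(\frac{p\nu}2-2\sqrt{(s+1)\gamma^3}\sqrt{p\nu}\Big)\ge-2(s+1)\gamma^3\ge-\frac{8\gamma}{9s}.
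\]
Finally, $s^2/((s+1)(s+2))\ge1-3/s$ and $3/\kappa\le1/(9s)$. Hence
\[
\frac\Delta{(s+2)p}\ge\frac4{(p-1)\kappa}\Big(1-\frac3s\Big)\Big(1-\frac1{9s}\Big)\Big(1-\frac8{9s}\Big)\ge\frac{4(1-4/s)}{(p-1)\kappa}.
\]
The epochs are independent, so we have proved the following estimate.

\begin{theorem}\label{upper}
Let $1\le l<n$ and $p=\lceil n/l\rceil$. Let $s\ge5$ be an integer and $\kappa\ge12s^2$. For every \textsc{spd} matrix $A$ with $\kappa(A)\le\kappa$, every $e^0$, and every multiple $k$ of $(s+2)p$, the schedule of Section~\ref{sweeps} satisfies
\[
\E\|e^k\|_A^2\le\exp\Big(-\frac{4(1-4/s)\,k}{(p-1)\kappa}\Big)\|e^0\|_A^2 .
\]
\end{theorem}

The schedule does not depend on $\kappa$. The error never increases, so other values of $k$ cost only a constant prefactor. Letting $s\to\infty$ gives $c^*\ge4/(p-1)$. Together with Corollary~\ref{cond}, this proves \eqref{main}.

\section{An example}

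The two constants in Theorem~\ref{lower} differ for a reason. On the matrices used in Corollary~\ref{cond}, a schedule that knows $\kappa$ can do about twice as well as part (b) suggests.

Let $n=2l$ and $\kappa\ge3$. Define $\phi\in(0,\pi/2)$ by $\varrho=\cos\phi=(\kappa-1)/(\kappa+3)$. Draw one Haar orthogonal matrix $O$, and use the slowly rotating sketches
\[
\Omega_j=O\begin{pmatrix}\cos(j\phi)\,I_l\\ \sin(j\phi)\,I_l\end{pmatrix}.
\]
Let $A=I+(t-1)uu^T$, with $\|u\|=1$ and $t\in[1/\kappa,\kappa]$. Equivalently, take $O=I$ and let $u$ be uniform on the sphere, with halves $u_1,u_2\in\R^l$. Put
\[
Y_j=\begin{pmatrix}-\sin(j\phi)\,I_l\\ \cos(j\phi)\,I_l\end{pmatrix},\qquad a_j=Y_j^Tu,\qquad\zeta=\frac1t-1 .
\]
For $j\ge1$ we have $Ae^j=Y_jz_j$ for some $z_j\in\R^l$. Also $Y_{j+1}^Te^{j+1}=Y_{j+1}^Te^j$. Since $A^{-1}=I+\zeta uu^T$, this gives
\begin{equation}\label{rec}
(I+\zeta a_{j+1}a_{j+1}^T)z_{j+1}=(\varrho I+\zeta a_{j+1}a_j^T)z_j .
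\end{equation}
On the orthogonal complement of $u_1$ and $u_2$, each step multiplies $z_j$ by $\varrho$.

Suppose first that the Gram matrix of $u_1,u_2$ is $\frac12I_2$. On their span, use the moving orthonormal basis $\sqrt2\,a_j$ and $-\sqrt2(\cos(j\phi)u_1+\sin(j\phi)u_2)$. In this basis, \eqref{rec} is multiplication by the constant matrix
\[
\begin{pmatrix}1-\omega\sin^2\phi&\omega\varrho\sin\phi\\-\varrho\sin\phi&\varrho^2\end{pmatrix},\qquad\omega=\frac{2t}{1+t}.
\]
Its characteristic polynomial is
\[
x^2-\big(1+\varrho^2-\omega(1-\varrho^2)\big)x+\varrho^2 .
\]
This is the polynomial of Polyak's heavy-ball method \cite{Polyak} with momentum $\varrho^2$. Both roots have modulus $\varrho$, because
\[
\frac{1-\varrho}{1+\varrho}=\frac2{\kappa+1}\le\omega<2\le\frac{1+\varrho}{1-\varrho}.
\]
The norms $\|e^j\|_A$ and $\|z_j\|$ differ by a factor of at most $\sqrt\kappa$. Hence $\|e^k\|_A^2\le C(\kappa)k^2\varrho^{2k}\|e^0\|_A^2$, with $C(\kappa)$ independent of $l$.

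For general $u$ and fixed $k$, the norm of the propagator in \eqref{rec} is a continuous function of $t$ and of the Gram matrix. This function is the same for all $l\ge3$. The Gram matrix tends to $\frac12I_2$ in probability as $l\to\infty$, and the relative error is always at most $1$. Therefore
\[
\limsup_{l\to\infty}\ \sup_{t,u,e^0}\frac{\E\|e^k\|_A^2}{\|e^0\|_A^2}\le C(\kappa)k^2\Big(\frac{\kappa-1}{\kappa+3}\Big)^{2k}.
\]
The exponent per step is $8/\kappa+O(\kappa^{-2})$, and $\bar r=l/(l-2)\to1$. Take $\kappa$ large, then $k$ large, then $l$ large. By \eqref{jensen}, the number $\pi^2$ in Theorem~\ref{lower}(a) cannot be replaced by any number below $8$. This example concerns only the stated family of matrices.

\section{Conclusion}

We have bounded the gain available from any data-independent choice of sketches in the framework of Xiang and Zhang, for $l\le n-3$. When one schedule must serve all large condition numbers, the optimal constant is $(4+o(1))l/n$ as $n/l\to\infty$. It is approached by repeated sweeps through random orthonormal bases.

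Two gaps remain. The best constant in Theorem~\ref{lower}(a) is only located between $8$ and $\pi^2$. For schedules designed for a given large $\kappa$ and tested on all matrices with $\kappa(A)\le\kappa$, our results place the constant between $4$ and $\pi^2$ when $n/l$ is large. The lower bounds do not cover relaxation, explicit momentum, or sketches computed from the system.

\begin{thebibliography}{99}
\bibitem{AS} Y. Arjevani and O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, ICML 2016; arXiv:1605.03529.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
\bibitem{DR} M. Derezi\'nski and E. Rebrova, Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition, SIAM J. Math. Data Sci. 6 (2024); arXiv:2208.09585.
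\bibitem{EW} E. N. Epperly and R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096, 2026.
\bibitem{Gao} J. Gao, Quantum union bounds for sequential projective measurements, Phys. Rev. A 92 (2015), 052331.
\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{GR} R. M. Gower and P. Richt\'arik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015), 1660--1690.
\bibitem{GOVW} M. G\"urb\"uzbalaban, A. Ozdaglar, N. D. Vanli and S. J. Wright, Randomness and permutations in coordinate descent methods, Math. Program. 181 (2020); arXiv:1803.08200.
\bibitem{LS} X. Li and R. Sun, Tight complexity of randomly permuted coordinate descent, arXiv:2612.09654, 2026.
\bibitem{OZ} P. Oswald and W. Zhou, Random reordering in SOR-type methods, Numer. Math. 135 (2017).
\bibitem{Polyak} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. 4 (1964), 1--17.
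\bibitem{RN} E. Rebrova and D. Needell, On block Gaussian sketching for the Kaczmarz method, Numer. Algorithms 86 (2021).
\bibitem{SY} R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. 185 (2021); arXiv:1604.07130.
\bibitem{XZ} H. Xiang and L. Zhang, Randomized iterative methods with alternating projections, arXiv:1708.09845, 2017.
\bibitem{XuZ} J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, J. Amer. Math. Soc. 15 (2002), 573--597.
\end{thebibliography}

\end{document}
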